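# Taut Paths Suffice for a Pair of Tethered Point Robots among Polygons: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two point robots, joined by a cable of bounded length, move in the plane among finitely many disjoint polygonal obstacles. Teshnizi and Shell showed that if the robots can reach their destinations at all, then they can do so optimally along the reduced visibility graph. We give a short, self-contained proof. Starting from any feasible motion, we pull taut the path traveled by every point of the cable. One inequality about polygonal paths, in which obstacles play no part, shows that the result is again a feasible motion. The argument uses no derivatives, no classification of contact events and no curvature comparison. It also shows that cable consumption is convex when both robots traverse taut paths at constant speed.

## 1 Introduction

A tether can supply a robot with power, communication or support on steep ground, at the price of limiting where the robot can go. When both ends of the tether are robots, the limit is shared. It then seems possible that one robot should sometimes take a detour to leave more cable for its partner.

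The main theorem of Teshnizi and Shell (2021, Theorem 2 and Corollary 2) says that, for point robots among polygons, no detour within a homotopy class is needed. If a pair of paths is feasible, then so is the pair of shortest paths homotopic to them. Planning can therefore be confined to the reduced visibility graph (RVG).

Their proof follows the taut cable as it wraps and unwraps around obstacles. We instead let the cable go slack and treat each of its points as a robot. Each point travels from its initial to its final position, at constant speed, along the shortest path homotopic to its original track. Nearby points are routed through a common list of obstacle vertices, so it is enough to compare two polygonal paths that differ only in their endpoints. That comparison is an application of the law of cosines.

## 2 Related Work

Teshnizi and Shell (2021) deduce their theorem from the convexity of cable consumption. They sort the segments of a robot's path into three types, restrict the order in which the types occur, and examine a derivative at turns and at changes of contact. We use their problem formulation but none of their lemmas. The cable length needed to execute two given paths is a homotopic Fréchet distance with the class of the leash prescribed; see Chambers et al. (2010).

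The theorem also follows from the theory of nonpositive curvature. The free space is locally CAT(0), its universal cover is CAT(0) by the Cartan–Hadamard theorem, and distance in such a space is convex along pairs of geodesics (Bridson and Haefliger 1999, Chapters II.2, II.4 and II.5). Bishop (2008) and Ricks (2010) prove the CAT(0) property directly for simply connected planar regions. Convexity of this kind goes back to Busemann (1948), and replacing the tracks of a homotopy by geodesics is a standard device in that subject. We borrow the device. Our contribution is a direct proof that it respects the length of the cable.

For one robot with a fixed base, Yang et al. (2022) prove that the taut path between two admissible configurations is admissible. They pull the robot back along its tether and compare motions about the last contact vertex. The calculation in our Lemma 2 is related to theirs, but concerns a fixed fraction of a path with two moving ends.

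Two further ingredients are classical. Lemma 1 is the single-robot result behind the sleeve methods of Lee and Preparata (1984) and Hershberger and Snoeyink (1994). Patching finitely many Lipschitz estimates, as we do in Lemma 3, is familiar from parametric optimization (Hager 1979). Both are proved below.

## 3 Problem statement

Let $O$ be a finite set of pairwise disjoint closed polygons. The free space $\mathscr W$ is the plane with their interiors removed. Write $\mathbb I=[0,1]$, and $\mathfrak L[\alpha]$ for the length of a path $\alpha$. Homotopies of paths stay in $\mathscr W$ and fix the endpoints.

**Definition 1 (TRPMPP).** An instance of the *tethered robot pair motion planning problem* consists of $O$, initial positions $\mathbf r_a,\mathbf r_b\in\mathscr W$, destinations $\mathbf d_a,\mathbf d_b\in\mathscr W$, a bound $\ell>0$, and an initial cable $c_0:\mathbb I\to\mathscr W$ from $\mathbf r_a$ to $\mathbf r_b$ with $\mathfrak L[c_0]\le\ell$.

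**Definition 2 (Feasible motion).** Let $\tau_a,\tau_b:\mathbb I\to\mathscr W$ lead from $\mathbf r_a$ to $\mathbf d_a$ and from $\mathbf r_b$ to $\mathbf d_b$. A *feasible motion* for them is a continuous map $c:\mathbb I\times\mathbb I\to\mathscr W$, written $c_t(x)=c(t,x)$, which starts at the given cable $c_0$ and satisfies
$$c_t(0)=\tau_a(t),\qquad c_t(1)=\tau_b(t),\qquad \mathfrak L[c_t]\le\ell\qquad\text{for all }t\in\mathbb I .$$
The pair $(\tau_a,\tau_b)$ is a *solution* if it has a feasible motion.

As in the original model, the robots and the cable do not obstruct one another, and the cable may cross itself.

**Definition 3 (Distance optimality).** A solution is *distance optimal* if it minimizes the cost $\max(\mathfrak L[\tau_a],\mathfrak L[\tau_b])$ among all solutions.

The nodes of the RVG are the convex obstacle vertices and the four terminals $\mathbf r_a,\mathbf r_b,\mathbf d_a,\mathbf d_b$. Its edges are the segments in $\mathscr W$ that join two nodes and are tangent to the obstacle at each end that is not a terminal. Let $\Pi_a$ and $\Pi_b$ be the sets of RVG paths, with repeated nodes allowed, that take the respective robots to their destinations.

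## 4 The solution concept

We begin with the classical fact about a single robot. Teshnizi and Shell assume it when they define tightening, and a reader who knows it may skip the proof.

**Lemma 1.** *Every homotopy class of paths in $\mathscr W$ contains exactly one shortest path of constant speed. This path is polygonal. It turns only at convex obstacle vertices, where both adjacent segments are tangent to the obstacle.*

*Proof.* From each obstacle vertex, cut vertically up and down through the interior of $\mathscr W$ as far as possible. This divides $\mathscr W$ into closed convex cells. Lift the cells and cuts to the universal cover. The cover is a simply connected surface, so each cut separates it, and the cells and cuts form the nodes and edges of a tree.

The homotopy class corresponds to all paths between two points $p,q$ of the cover. Take a shortest chain $T_0,e_1,T_1,\dots,e_m,T_m$ of cells and cuts with $p\in T_0$ and $q\in T_m$. If $m=0$, the segment $pq$ is the only shortest path. Otherwise $p\notin e_1$, and every path from $p$ to $q$ visits points $z_1\in e_1,\dots,z_m\in e_m$ in order. The segments joining successive points lie in the convex cells. Hence the shortest paths are exactly the polygonal paths that minimize
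$$F(z)=|z_1-p|+|z_2-z_1|+\dots+|q-z_m|,$$
with distances measured in the plane. The minimum exists because $F$ has compact sublevel sets. At each turn an obstacle must lie inside the angle, or the corner could be cut. This gives the stated shape.

Suppose there are two shortest paths. By discarding their common initial part, we may assume that they leave $p$ in different directions. Their crossing points $z,z'$ then satisfy $F\big(\tfrac{z+z'}2\big)<\tfrac12\big(F(z)+F(z')\big)$, because the triangle inequality is strict in the first term. This contradicts minimality. ∎

**Definition 4 (Tightening).** For a path $\alpha$, let $\widehat\alpha:\mathbb I\to\mathscr W$ be the shortest path homotopic to it, traversed at constant speed. We call $\alpha$ *taut* if $\alpha=\widehat\alpha$.

**Definition 5 (Cable consumption).** Given $\tau_a$, $\tau_b$ and $c_0$, let $\operatorname{cat}_t$ be the path that runs backward along $\tau_a$ from time $t$ to time $0$, then along $c_0$, then along $\tau_b$ up to time $t$. The *consumption* at time $t$ is $f(t)=\mathfrak L[\widehat{\operatorname{cat}_t}]$. Let $\mathbb C^\star(\tau_a,\tau_b,c_0)$ be the infimum of $\sup_t f(t)$ over all monotone re-parameterizations of the two paths.

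The next lemma is the inequality on which the proof rests. For points $p,q\in\mathbb R^2$ and a finite, possibly empty, list $\pi$ of points, let $[p,\pi,q]:\mathbb I\to\mathbb R^2$ be the constant-speed polygonal path from $p$ through the points of $\pi$ to $q$. It need not turn at those points, and its segments may have length zero.

**Lemma 2.** *For every list $\pi$, all $p,p',q,q'\in\mathbb R^2$ and all $t\in\mathbb I$,*
$$\big|[p,\pi,q](t)-[p',\pi,q'](t)\big|\le(1-t)\,|p-p'|+t\,|q-q'| .$$

*Proof.* We can move one end at a time, and reversing the paths exchanges $t$ with $1-t$. So assume $p=p'$. The two paths then share everything but their last segments. Let $A$ be the length of the shared part, and put the origin at its end. Write $q=ru$ and $q'=r'u'$ with unit vectors $u,u'$ and, by symmetry, $0\le r\le r'$. At time $t$ the two points have passed the origin by the signed arc lengths
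$$\rho=tr-(1-t)A,\qquad \rho'=tr'-(1-t)A .$$

If $\rho\le0$, both points lie on the second path, where they are separated by an arc of length $\rho'-\rho=t(r'-r)\le t|q-q'|$.

If $\rho>0$, the points are $\rho u$ and $\rho'u'$. Since $0<\rho\le tr$ and $0<\rho'\le tr'$, the law of cosines gives
$$
\begin{aligned}
|\rho u-\rho'u'|^2&=(\rho'-\rho)^2+\rho\rho'\,|u-u'|^2\\
&\le t^2\big((r'-r)^2+rr'\,|u-u'|^2\big)=t^2|q-q'|^2 .\qquad∎
\end{aligned}
$$

We now tighten the track of every point of the cable.

**Lemma 3.** *Let $c:\mathbb I\times\mathbb I\to\mathscr W$ be continuous, with $c_0$ and $c_1$ of finite length. Let $\gamma_x$ be the tightening of the track $t\mapsto c(t,x)$, and put $\tilde c(t,x)=\gamma_x(t)$. Then $\tilde c$ is continuous, $\tilde c_0=c_0$, $\tilde c_1=c_1$, and*
$$\mathfrak L[\tilde c_t]\le(1-t)\,\mathfrak L[c_0]+t\,\mathfrak L[c_1]\qquad\text{for all }t\in\mathbb I .$$

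*Proof.* For $i=0,1$, let $\lambda_i(x,y)$ be the length of $c_i$ between the parameters $x$ and $y$. It tends to $0$ as $y\to x$. For a list $\pi$ of obstacle vertices, put
$$E_\pi=\big\{x\in\mathbb I:\ \gamma_x=[c_0(x),\pi,c_1(x)]\big\}.$$

*Finitely many of these sets cover $\mathbb I$.* Consider the *detour via $y$*, which runs along $c_0$ from $x$ to $y$, then along $\gamma_y$, then along $c_1$ from $y$ back to $x$. The map $c$ shows that it is homotopic to $\gamma_x$. Hence
$$\mathfrak L[\gamma_x]\le\lambda_0(x,y)+\mathfrak L[\gamma_y]+\lambda_1(x,y),$$
and likewise with $x$ and $y$ exchanged. So $\mathfrak L[\gamma_x]$ is continuous in $x$, and therefore bounded. By Lemma 1, successive turns of $\gamma_x$ occur at distinct obstacle vertices. The number of turns is thus bounded, and finitely many lists suffice.

*Each set is closed.* Let $x_n\in E_\pi$ tend to $x$, and put $\gamma=[c_0(x),\pi,c_1(x)]$. By Lemma 2, $\gamma_{x_n}\to\gamma$ uniformly, so $\gamma$ lies in $\mathscr W$. Only the two end segments vary, so $\mathfrak L[\gamma]=\lim\mathfrak L[\gamma_{x_n}]=\mathfrak L[\gamma_x]$. The detours via $x_n$ also tend uniformly to $\gamma$, if the time spent on their two connecting pieces tends to $0$. They are therefore eventually homotopic to $\gamma$, since the straight-line homotopy stays in a neighborhood that retracts onto $\mathscr W$. So $\gamma$ is a shortest path in the class of $\gamma_x$, and uniqueness gives $\gamma=\gamma_x$.

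*The estimates add up.* Fix such a finite cover, and let $x<y$. For any $z\in[x,y)$, some set of the cover meets $(z,y]$ arbitrarily near $z$, and so contains $z$. Step from $z$ to the last point of that set in $[z,y]$. No set can be used twice, so finitely many steps lead from $x$ to $y$. Applying Lemma 2 to each step and adding gives
$$|\gamma_x(t)-\gamma_y(t)|\le(1-t)\,\lambda_0(x,y)+t\,\lambda_1(x,y).\tag{$\dagger$}$$

The right side tends to $0$ uniformly in $t$ as $y\to x$, and each $\gamma_x$ is continuous, so $\tilde c$ is continuous. Summing $(\dagger)$ over any partition of $\mathbb I$ gives the length bound. Finally, tightening fixes endpoints, so $\tilde c_0=c_0$ and $\tilde c_1=c_1$. ∎

The main theorem follows at once.

**Theorem 1 (Teshnizi and Shell).** *If $(\tau_a,\tau_b)$ is a solution to a TRPMPP, then $(\widehat\tau_a,\widehat\tau_b)$ is also a solution. It belongs to $\Pi_a\times\Pi_b$, and $\mathbb C^\star(\widehat\tau_a,\widehat\tau_b,c_0)\le\ell$.*

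*Proof.* Apply Lemma 3 to a feasible motion $c$ for $(\tau_a,\tau_b)$. The continuous motion $\tilde c$ starts at $c_0$, its ends follow $\gamma_0=\widehat\tau_a$ and $\gamma_1=\widehat\tau_b$, and $\mathfrak L[\tilde c_t]\le\ell$ for all $t$. So the tightened pair is a solution. It lies on the RVG by Lemma 1.

The restriction of $\tilde c$ to $[0,t]\times\mathbb I$ shows that $\tilde c_t$ is homotopic to the path $\operatorname{cat}_t$ of the tightened pair. Thus $f(t)\le\mathfrak L[\tilde c_t]\le\ell$, with no re-parameterization needed. ∎

**Corollary 1 (Distance optimality).** *If a TRPMPP has a solution, then it has a distance optimal solution in $\Pi_a\times\Pi_b$, consisting of taut paths.*

*Proof.* By Theorem 1, tightening turns any solution into one on the RVG, and it lengthens neither path. Only finitely many RVG paths have length below a given bound, so some taut solution has least cost. ∎

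## 5 From Paths to Trajectories

A planner must test pairs of paths that are not yet known to be solutions, and must then time them. Lemma 3 settles both matters. In particular it yields the convexity lemma from which Teshnizi and Shell start.

**Corollary 2.** *Let $\tau_a,\tau_b$ be taut paths taking the robots to their destinations. Then the consumption $f$ is convex, and $\mathbb C^\star(\tau_a,\tau_b,c_0)=\max(f(0),f(1))$. The pair is a solution if and only if $f(1)\le\ell$.*

*Proof.* Let $t_0<t_1$. The cables $\widehat{\operatorname{cat}_{t_0}}$ and $\widehat{\operatorname{cat}_{t_1}}$, together with the pieces of $\tau_a$ and $\tau_b$ between these times, form a null-homotopic loop. They are therefore the sides of a continuous map $\mathbb I\times\mathbb I\to\mathscr W$. Pieces of taut paths, rescaled to $\mathbb I$, are taut, so Lemma 3 leaves all four sides unchanged. For $s\in\mathbb I$ and $t=(1-s)t_0+st_1$, it provides a cable homotopic to $\operatorname{cat}_t$ of length at most $(1-s)f(t_0)+sf(t_1)$. Hence $f$ is convex.

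Re-parameterization changes neither $f(0)$ nor $f(1)$, which gives the formula for $\mathbb C^\star$.

If $f(1)\le\ell$, the same construction with the cables $c_0$ and $\widehat{\operatorname{cat}_1}$ gives a feasible motion. Conversely, the final cable of any feasible motion is homotopic to $\operatorname{cat}_1$, so $f(1)\le\ell$. ∎

**Corollary 3 (Time optimality).** *Suppose both robots have top speed $v$ and can change velocity instantly. Let $(\tau_a,\tau_b)$ be a taut, distance optimal solution of cost $D$. Traversing both paths at constant speed in time $D/v$ is feasible, and no feasible execution brings both robots to their destinations sooner.*

*Proof.* The execution rescales time in a feasible motion, and neither speed exceeds $v$. Any feasible execution of duration $T$ gives a solution of cost at most $vT$, so $T\ge D/v$. ∎

## 6 Discussion of the Method

The simplification comes from which family of curves is pulled taut. If the cable is kept taut, one must understand how the turns of each robot interact with the contacts of the cable. One must then combine the effects of the two robots. This needs care, because a function that is convex in each of two variables need not be convex along the diagonal. Finally, the taut cables must be shown to form a continuous motion.

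Tightening the tracks avoids all three tasks. Two tracks with a common vertex list differ only in their end segments, and the turns between those segments enter Lemma 2 only through the number $A$. The single estimate $(\dagger)$ then gives both the length bound and continuity.

The route through CAT(0) spaces is brief once its theorems are granted, but those theorems contain the difficulty. It is known that uniqueness of geodesics implies the CAT(0) property for Euclidean complexes with finitely many shapes of cell (Bridson and Haefliger 1999, Theorem II.5.4). That implication uses a local curvature criterion and a local-to-global comparison of triangles. For polygonal free spaces, Lemmas 2 and 3 pass from uniqueness to convexity with neither, estimating only ordinary distances in the plane.

## 7 Conclusion

For two tethered point robots among disjoint polygons, a feasible motion stays feasible when the track of every point of the cable is pulled taut and traversed at constant speed. The robots are two of those points, so they may be confined to the reduced visibility graph with no loss of feasibility or optimality. The same construction shows that a planner working with taut paths need only check the length of the final taut cable.
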